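\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example \ref{ex_dd} (Continued)}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Convergence Rates of Bounds for $\alpha$-Optimal Partitioning Based on Random Efficient Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dall'Aglio and Di Luca bound the $\alpha$-optimal partition value of $n$ nonatomic measures from below by means of $n$ efficient partitions, and give a determinant test for exchanging one of them for a new one. We find the rate of convergence when the strict form of the test is applied to $t$ efficient partitions with i.i.d.\ weights. For almost every $\alpha$ satisfying local conditions of smoothness and nondegeneracy on the measures and on the law of the weights, the error is almost surely $t^{-\kappa_n+o(1)}$, where $\kappa_n$ depends on $n$ alone. We prove that $2/3\le\kappa_3<0.72$ and $2/\kappa_n=n\log n+O(n)$. For every $n\ge3$ the exponent is smaller than $2/(n-1)$, which a different test attains with the same memory.
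\end{abstract}

\section{Introduction}

Throughout, $\mu_1,\ldots,\mu_n$, $n\ge2$, are nonzero, nonatomic finite measures on a measurable space $(C,\mathcal C)$, with densities $f_1,\ldots,f_n$ with respect to a finite measure $\eta$. We put $N=\{1,\ldots,n\}$, and write $\Delta$ for the simplex spanned by the unit vectors $\ee_1,\ldots,\ee_n$ and $\ri$ for the relative interior. The partition range
$$
\mathcal R=\{(\mu_1(A_1),\ldots,\mu_n(A_n)) : (A_i)_{i\in N}\text{ a measurable partition of }C\}
$$
is compact and convex (see \cite{ds61}, and \cite{b05} for its geometry).

\begin{defin}
For $\alpha\in\ri\Delta$, the $\alpha$-optimal value is
$$
v^\alpha=\max_{u\in\mathcal R}\ \min_{i\in N}\ \frac{u_i}{\alpha_i}.
$$
\end{defin}

In fair division $C$ is a cake, $\mu_i$ is the valuation of agent $i$ and $\alpha_i$ is her claim. Then $v^\alpha$ is the largest utility per unit of claim that all agents can have at once. Bounds for this value go back to Dubins and Spanier \cite{ds61}, Elton et al.\ \cite{ehk86} and Legut \cite{l88}. Dall'Aglio and Di Luca \cite{dd13} obtained sharper ones from several weighted maxsum problems. Each of these is solved by giving every point of $C$ to an agent with the largest weighted density, and has value
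$$
g(\beta)=\max_{u\in\mathcal R}\beta\cdot u=\int_C\max_{i\in N}\beta_if_i\,d\eta .
$$

\begin{defin}
An {\em efficient value vector (EVV)} of $\beta\in\Delta$ is a point $u\in\mathcal R$ with $\beta\cdot u=g(\beta)$. Its {\em direction} is $z=u/(\one\cdot u)\in\Delta$. Linearly independent EVVs $u^1,\ldots,u^n$ are {\em supporting} if $\alpha=\sum_ic_iu^i$ with all $c_i>0$.
\end{defin}

For instance, the corner points $\mu_i(C)\ee_i$ are supporting EVVs. For any supporting EVVs and any $\beta\in\Delta$, Theorem 1 of \cite{dd13} reads
\begin{equation}\label{bounds}
\underline v:=\frac1{\sum_ic_i}\ \le\ v^\alpha\ \le\ \frac{g(\beta)}{\beta\cdot\alpha}.
\end{equation}
Theorem 2 of \cite{dd13} says when a new EVV $u^*$ may take the place of $u^j$. Let $U_{jl}$ be the $n\times(n-1)$ matrix with columns $u^*$ and $u^i$, $i\ne j,l$. The test is
\begin{equation}\label{test}
\det(\alpha,U_{jl})\,\det(u^j,U_{jl})<0\qquad\text{for all }l\ne j .
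\end{equation}
We use this strict form, which keeps the number of supporting EVVs equal to $n$. Equality is also admitted in \cite{dd13}. Almost surely this makes no difference if the random direction of $u^*$ lies on each hyperplane of $\Delta$ with probability zero.

The {\em random replacement procedure} of \cite[Section 3]{dd13} starts from $n$ supporting EVVs and draws i.i.d.\ weights $\beta^1,\beta^2,\ldots$ in $\Delta$. For each weight it computes an EVV $u^*$, with ties between agents broken in a fixed order, and it replaces $u^j$ by $u^*$ if \eqref{test} holds. After $t$ draws, let $k(t)$ be the number of replacements, $\underline v_t$ the current lower bound, and $\overline v_t=\min_{s\le t}g(\beta^s)/(\beta^s\cdot\alpha)$ the upper bound. The procedure is examined in \cite{dd13} through one experiment with three agents. There, $1000$ draws produce $9$ replacements, and the lower bound ends up about four times as far from $v^\alpha$ as the upper bound.

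We ask whether the procedure converges, and how fast. Our answer concerns claims that satisfy a local condition.

\begin{defin}
A claim vector $\alpha\in\ri\Delta$ is {\em regular} if there is $\beta^*\in\ri\Delta$ such that
\begin{enumerate}[(a)]
\item $g$ has H\"older continuous second derivatives near $\beta^*$, its Hessian at $\beta^*$ has rank $n-1$, and $\nabla g(\beta^*)$ is a multiple of $\alpha$;
\item near $\beta^*$ the law of the weights has a positive H\"older continuous density.
\end{enumerate}
\end{defin}

Condition (a) makes the Pareto frontier smooth and positively curved where the ray through $\alpha$ meets it. For almost every regular $\alpha$, Theorem \ref{teo_main} gives the growth of $k(t)$ and the exponents of convergence of both bounds. None of these depends on the measures, the claims or the law of the weights. The upper bound has exponent $2/(n-1)$. By Theorem \ref{teo_exp}, the exponent of the lower bound is strictly smaller for all $n\ge3$, and the ratio of the two is $\log n+O(1)$. Theorem \ref{teo_imp} removes this loss, for every regular $\alpha$, by changing the test. We do not consider weights chosen adaptively, as in the subgradient method of \cite{dd11}.

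The starting point is a geometric reading of the test.

\begin{prop}\label{prop_test}
Let $z^1,\ldots,z^n,z^*$ be the directions of $u^1,\ldots,u^n,u^*$, and write $\alpha=\sum_ip_iz^i$ and $z^*=\sum_ix_iz^i$. Then \eqref{test} holds if and only if $0<x_l/p_l<x_j/p_j$ for all $l\ne j$.
\end{prop}

\begin{proof}
In the basis $z^1,\ldots,z^n$, the product in \eqref{test} is seen to be a positive multiple of $(x_lp_j-x_jp_l)x_l$. It is negative exactly when $x_l/p_l$ lies strictly between $0$ and $x_j/p_j$. If this holds for all $l\ne j$, then the $x_i$ have a common sign, which is positive because $\sum_ix_i=1$.
\end{proof}

Thus a direction inside the current simplex cuts it into $n$ simplices with apex $z^*$, and the procedure keeps the one that has $\alpha$ in its interior.

For uniform points and a uniform target, the number of such cuts is the depth in a random simplex tree, whose limit law is due to Devroye \cite{d98}. The constant in our law for $k(t)$ is his. The error, however, depends on the shape of the simplex. B\'ar\'any, Beardon and Carne \cite{bbc96} used Furstenberg's theorem \cite{f63} to show that barycentric subdivision flattens triangles, and we borrow this idea for Theorem \ref{teo_exp}(ii). Other planar results are in \cite{dm11,v11,nv15}. Approximation exponents appear as ratios of Lyapunov exponents in the work of Lagarias \cite{l93} on multidimensional continued fractions. We know of no earlier rate for the procedure of \cite{dd13}, and of no earlier asymptotics in the dimension for the contraction rate of this subdivision.

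\section{The main result}

For $j\in N$ and $x\in\Delta$, let $T(j,x)$ be the identity matrix with its $j$-th row replaced by $x$. It is a stochastic matrix with determinant $x_j$. For $y\in\R^n$ put $\osc y=\max_iy_i-\min_iy_i$. We let stochastic matrices act on $\R^n/\R\one$, with the operator norm
\begin{equation}\label{norm}
\|M\|=\max_{y\in[0,1]^n}\osc(My)\le\sum_{i\in N}\osc(M\ee_i).
\end{equation}
The oscillation can only drop when a largest or a smallest coordinate is replaced. Checking these two cases gives
\begin{equation}\label{onestep}
x_j\osc y\le\osc(T(j,x)y)\le\osc y .
\end{equation}

Call a random pair $(J,x)$ {\em standard} if $x$ is uniform on $\Delta$ and $\Pb(J=j\mid x)=x_j$. Then $J$ is uniform on $N$. Given $J$, the vector $x$ is Dirichlet with parameter $\one+\ee_J$, so $x_J$ is $\mathrm{Beta}(2,n-1)$ and
$$
-\E[\log x_J\mid J]=h_n:=\frac12+\frac13+\cdots+\frac1n .
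$$
Let $T_1,T_2,\ldots$ come from independent standard pairs, and put $M_k=T_k\cdots T_1$. By the Furstenberg--Kesten theorem \cite{fk60}, the constant
\begin{equation}\label{lambda}
\lambda_n=-\lim_{k\to\infty}\frac1k\,\E\log\|M_k\|
\end{equation}
is also the almost sure limit of $-k^{-1}\log\|M_k\|$. It is finite by \eqref{onestep}. We define
$$
\kappa_n=2\lambda_n/h_n .
$$
Finally, let $\nu$ be the law of the direction of a drawn EVV.

\begin{teo}\label{teo_main}
Fix the measures, the law of the weights and $n$ linearly independent initial EVVs, whose directions span a simplex $S_0$. For Lebesgue-almost every regular $\alpha\in\ri S_0$, with probability one as $t\to\infty$,
\begin{equation}\label{rates}
k(t)\sim\frac{\log t}{h_n},\qquad v^\alpha-\underline v_t=t^{-\kappa_n+o(1)},\qquad \overline v_t-v^\alpha=t^{-2/(n-1)+o(1)} .
\end{equation}
If the restriction of $\nu$ to $\ri S_0$ has a bounded density, the same holds for every regular $\alpha\in\ri S_0$.
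\end{teo}

We prepare the proof with four lemmas. The notation $a\asymp b$ means that each of $a,b$ is at most a constant multiple of the other.

\begin{lem}\label{lem_geo}
Let $\alpha$ be regular. Uniformly over $\beta\in\Delta$ and its EVVs $u$, with directions $z$,
\begin{equation}\label{four}
g(\beta)-v^\alpha\beta\cdot\alpha\ \asymp\ g(\beta^*)-\beta^*\cdot u\ \asymp\ |z-\alpha|^2\ \asymp\ |\beta-\beta^*|^2 .
\end{equation}
Near $\alpha$, the law $\nu$ has a positive density $\rho$ that is H\"older continuous, say of order $\gamma\in(0,1]$. Uniformly over supporting EVVs, with $\alpha=\sum_ip_iz^i$,
\begin{equation}\label{error}
v^\alpha-\underline v\ \asymp\ \sum_{i\in N}p_i|z^i-\alpha|^2 .
\end{equation}
\end{lem}

\begin{proof}
The EVVs of $\beta$ are the subgradients of $g$ at $\beta$. If $\nabla g(\beta^*)=r\alpha$, then $r\le v^\alpha\le g(\beta^*)/(\beta^*\cdot\alpha)=r$, so $\nabla g(\beta^*)=v^\alpha\alpha$. By homogeneity the Hessian $H$ at $\beta^*$ has kernel $\R\beta^*$, and it is therefore positive definite on $\one^\perp$.

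Near $\beta^*$, the first quantity in \eqref{four} is $g(\beta)-g(\beta^*)-\nabla g(\beta^*)\cdot(\beta-\beta^*)$, and the second is the same expression with $\beta$ and $\beta^*$ interchanged. Both are of order $|\beta-\beta^*|^2$. If the derivative of $\beta\mapsto z$ at $\beta^*$ vanishes on $w\in\one^\perp$, then $Hw$ is a multiple of $\alpha$. Since $\beta^*\cdot Hw=0$, this forces $Hw=0$, and so $w=0$. Hence $\beta\mapsto z$ is a local diffeomorphism with H\"older derivative, and \eqref{four} holds near $\beta^*$.

The four quantities are nonnegative and continuous on the compact set of pairs $(\beta,u)$, so it remains to show that they vanish only for $\beta=\beta^*$. For the first this follows from convexity. If the second vanishes, then $u=\nabla g(\beta^*)$, so the third vanishes. If the third vanishes, then $u=r\alpha$ with $r\le v^\alpha$, so the first vanishes. This proves \eqref{four}.

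In particular, only weights near $\beta^*$ give directions near $\alpha$, and a change of variables yields $\rho$. Finally,
$$
\frac1{\underline v}-\frac1{v^\alpha}=\sum_ic_i\,\frac{g(\beta^*)-\beta^*\cdot u^i}{g(\beta^*)},\qquad c_i=\frac{p_i}{\one\cdot u^i}\asymp p_i ,
$$
and $\underline v\asymp1$. This gives \eqref{error}.
\end{proof}

Let $S_k$ be the simplex of directions after $k$ replacements, and let $p^k$ be the vector of barycentric coordinates of $\alpha$ in $S_k$. Suppose that the $k$-th replacement removes vertex $J_k$ and inserts the point with coordinates $x^k$ in $S_{k-1}$. We again write $T_k=T(J_k,x^k)$ and $M_k=T_k\cdots T_1$, although these factors are in general not independent. The matrix whose rows are the vertices of $S_k$ is $M_k$ times the corresponding matrix for $S_0$. Comparing widths in each direction, we get
\begin{equation}\label{shape}
\vol S_k=\det M_k\,\vol S_0,\qquad c\|M_k\|\le\diam S_k\le\|M_k\|\diam S_0 ,
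\end{equation}
where $c>0$ depends on $S_0$. By Proposition \ref{prop_test}, one replacement changes the coordinates of $\alpha$ from $p$ to
\begin{equation}\label{update}
p'=p+\theta(\ee_J-x),\qquad\theta=\frac{p_J}{x_J}=\min_{i\in N}\frac{p_i}{x_i}.
\end{equation}
If no further replacement occurs, we keep $S_k$ and $p^k$ constant from then on. For regular $\alpha$ this has probability zero.

\begin{lem}\label{lem_unif}
Let $\nu$ be arbitrary, and let $\alpha$ be uniform on $S_0$ and independent of the weights. Then $p^k$ is uniform on $\Delta$ and independent of $S_0,\ldots,S_k$. Given these simplices and $x^{k+1}=x$, the event $J_{k+1}=j$ has probability $x_j$.
\end{lem}

\begin{proof}
Use induction on $k$. Given $S_0,\ldots,S_k$, the next direction that falls in $\ri S_k$ has coordinates $x$ independent of $p^k$. The maps $p'\mapsto p'T(j,x)$, $j\in N$, send $\Delta$ affinely onto $n$ simplices that tile $\Delta$ and have relative volumes $x_j$. With probability $x_j$ the point $p^k$ is interior to the $j$-th tile, and it is then uniform on that tile. In that case $J_{k+1}=j$ and $p^{k+1}$ is the preimage of $p^k$.
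\end{proof}

Put $\epsilon=1/(n(n+1))$. For $y\in\R^n$ with arithmetic mean $\bar y$, define
$$
\Phi(y)=\sum_{i\in N}(y_i-\bar y)^2,\qquad W_i(y)=(y_i-\bar y)^2+\epsilon\Phi(y).
$$
The statements about $W_i$ below will be needed in Section \ref{sec_exp}.

\begin{lem}\label{lem_mom}
If $(J,x)$ is standard and $y'=T(J,x)y$, then
\begin{gather*}
\E\Phi(y')=(1-\tfrac1n)\Phi(y),\qquad \E W_J(y')=2\epsilon\Phi(y),\\
\E[W_i(y');J\ne i]\le(1-\tfrac1n)W_i(y)\quad\text{for all }i\in N.
\end{gather*}
\end{lem}

\begin{proof}
Assume $\bar y=0$, and write $\Phi=\Phi(y)$, $\xi=x\cdot y$ and $D=\xi-y_J$. The mean of $y'$ is $D/n$. We have $\E x_i^2=2\epsilon$ and $\E x_ix_l=\epsilon$ for $i\ne l$. Also $\E[y_J\mid x]=\xi$ and $\E[\xi\mid J]=y_J/(n+1)$. It follows that
$$
\E\xi^2=\epsilon\Phi,\qquad\E\xi D=0,\qquad\E D^2=n\epsilon\Phi,\qquad\E[D;J\ne i]=n\epsilon y_i .
$$
The first identity now follows from $\Phi(y')=\Phi-y_J^2+\xi^2-D^2/n$, and the second from $\E(\xi-D/n)^2=(1+1/n)\epsilon\Phi$.

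On $\{J=i\}$ the unchanged coordinates alone give $\Phi(y')\ge\Phi-ny_i^2/(n-1)$. Hence
$$
\E[\Phi(y');J\ne i]\le(1-\tfrac2n)\Phi+\frac{y_i^2}{n-1}.
$$
Moreover,
$$
\E[(y_i-D/n)^2;J\ne i]\le(1-\tfrac1n-2\epsilon)y_i^2+\frac{\epsilon\Phi}n .
$$
Adding $\epsilon$ times the former inequality to the latter finishes the proof.
\end{proof}

By \eqref{norm} and the inequality $(\osc y)^2\le2\Phi(y)$, independent standard pairs satisfy
\begin{equation}\label{second}
\E\|M_k\|^2\le2n^2(1-1/n)^k .
\end{equation}

Call {\em ideal chain} the chain \eqref{update} driven by independent uniform vectors $x^1,x^2,\ldots$ For either the ideal chain or the actual procedure, let $G$ be the event that
$$
\frac{\log\det M_k}k\to-h_n,\qquad\frac{\log\|M_k\|}k\to-\lambda_n,\qquad\frac{\log\min_ip^k_i}k\to0 .
$$
Since the $T_k$ are invertible, $G$ is unaffected by discarding finitely many initial steps.

\begin{lem}\label{lem_ideal}
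The ideal chain started from any $p\in\ri\Delta$ satisfies $\Pb(G)=1$ and, for $k\ge1$,
$$
\E\|M_k\|^2\le2n^3(\min\nolimits_ip_i)^{1-n}(1-1/n)^{k-1}.
$$
\end{lem}

\begin{proof}
First let $p^0$ be uniform. By Lemma \ref{lem_unif} with uniform $\nu$, the pairs $(J_k,x^k)$ are independent and standard, and every $p^k$ is uniform. The three limits in $G$ follow from the strong law, the Furstenberg--Kesten theorem and the Borel--Cantelli lemma, respectively.

Now fix $p^0=p$. On $\{J_1=j\}$ the map $x\mapsto p'$ has the inverse $x_i=(p_i-p_i')/p_j'$, $i\ne j$, where $p_j'=1-\sum_{i\ne j}p_i'\ge p_j$. The Jacobian of this inverse has absolute value $x_j(p_j')^{1-n}\le p_j^{1-n}$. So $p^1$ has density at most $n(\min_ip_i)^{1-n}$ with respect to the uniform law. Both statements follow from the uniform case, \eqref{second} and $\|T_1\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo_main}]
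For regular $\alpha$, fix $\vartheta\in(0,1/2]$ such that $\rho$ is defined and at least $\rho(\alpha)/2$ on $\alpha+\vartheta(\Delta-\alpha)$. Call an index $k$ {\em $L$-good} if
$$
\min_ip_i^k\ge1/L\qquad\text{and}\qquad\nu(\ri S_k)\le L\vol S_k .
$$
Let $\Omega_L$ be the event that there are infinitely many $L$-good indices.

\medskip\noindent{\em Step 1: almost surely, $\Omega_L$ occurs for some integer $L$.}
For the first part of the theorem, take $\alpha$ uniform on $S_0$. By Lemma \ref{lem_unif}, $\nu(\ri S_k)/\vol S_k$ is a nonnegative supermartingale, so it is almost surely bounded. The probability that $\min_ip_i^k\ge1/L$ infinitely often is at least $\Pb(\min_ip_i^0\ge1/L)$, which tends to $1$ as $L\to\infty$. Fubini's theorem gives the assertion for almost every $\alpha$.

For the second part, let $\alpha$ be regular and let the density of $\nu$ on $\ri S_0$ be bounded. Since $S_k$ contains $\alpha+\vartheta(S_k-\alpha)$, we have $\nu(\ri S_k)\asymp\vol S_k$. The conditional density of $x^{k+1}$ given the past is therefore bounded by a constant, and Lemma \ref{lem_rec} in the Appendix gives the assertion.

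From now on we fix a regular $\alpha$ for which the assertion holds.

\medskip\noindent{\em Step 2: $\diam S_k\to0$ almost surely on $\Omega_L$.}
Let $k$ be $L$-good, and use barycentric coordinates in $S_k$, with $p=p^k$. Put $y^i=p+\frac\vartheta2(\ee_i-p)$. For $0\le i\le n$, let $\Sigma^i$ be the simplex with vertices $y^1,\ldots,y^i,\ee_{i+1},\ldots,\ee_n$. Vertices have only been moved along rays from $p$. Hence, for $i\in N$,
$$
p\in\ri\Sigma^i,\qquad y^i\in\ri\Sigma^{i-1},\qquad y^i\in\ri\bigl(p+\vartheta(\Delta-p)\bigr).
$$
These conditions are open, and $p$ lies in a compact set that depends only on $L$. They therefore persist when each $y^i$ moves in a ball $B_i$ whose radius depends only on $n$, $L$ and $\vartheta$.

Suppose that the next $i-1$ accepted directions lie in $B_1,\ldots,B_{i-1}$, in this order. Then every direction in $B_i$ passes the test and replaces vertex $i$. So the $i$-th accepted direction lies in $B_i$ with conditional probability at least $\nu(B_i)/\nu(\ri S_k)$, which is at least a positive constant. If this happens for all $i\in N$, then $\diam S_{k+n}\le\frac12\diam S_k$. Apply the conditional Borel--Cantelli lemma to successive good indices at least $n$ apart. On $\Omega_L$ the diameter is halved infinitely often, and it never increases.

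\medskip\noindent{\em Step 3: $\Pb(G)=1$.}
Let $\tau$ be the first $L$-good index with $\diam S_\tau\le\delta$, where $\delta$ is small. For $k\ge\tau$, the conditional law of $x^{k+1}$ is within $O((\diam S_k)^\gamma)$ of the uniform law in total variation. From time $\tau$ on, couple the procedure with the ideal chain started at $p^\tau$, using a maximal coupling at each step as long as the two agree. By \eqref{shape}, the probability that they ever differ is at most a constant times
$$
\delta^\gamma\sum_{k\ge0}\E\|M_k\|^\gamma ,
$$
where the expectations refer to the ideal chain. By Lemma \ref{lem_ideal} and Jensen's inequality, the sum is bounded in terms of $n$, $L$ and $\gamma$. The same lemma then shows that $\Pb(\{\tau<\infty\}\setminus G)=O(\delta^\gamma)$. By Step 2, $\tau<\infty$ almost surely on $\Omega_L$. Letting $\delta\to0$ gives $\Pb(\Omega_L\setminus G)=0$, and Step 1 gives $\Pb(G)=1$.

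\medskip\noindent{\em Step 4: from replacements to draws.}
Given the past, the number $w_k$ of draws from replacement $k$ to replacement $k+1$ is geometric with some parameter $\pi_k>0$. For large $k$ we have $\pi_k=\nu(S_k)\asymp\vol S_k$. The probability that $\pi_kw_k\notin[k^{-2},k^2]$ is at most $2k^{-2}$. By the Borel--Cantelli lemma and Step 3, $\log w_k\sim h_nk$ almost surely. Hence $\log(w_0+\cdots+w_k)\sim h_nk$, that is, $k(t)\sim\log t/h_n$.

The sum in \eqref{error} lies between $\frac14\min_ip_i^k\,(\diam S_k)^2$ and $(\diam S_k)^2$. On $G$ both are $\exp(-2\lambda_nk+o(k))$. Taking $k=k(t)$ gives the rate of the lower bound.

Lastly, if $\chi_1,\chi_2,\ldots$ are i.i.d.\ in $[0,\infty]$ and $\Pb(\chi_1\le r)\asymp r^{n-1}$ as $r\to0$, then
\begin{equation}\label{nearest}
\min_{s\le t}\chi_s=t^{-1/(n-1)+o(1)}\quad\text{almost surely}.
\end{equation}
This follows from the Borel--Cantelli lemma along $t=2^m$ and monotonicity. Taking $\chi_s=|\beta^s-\beta^*|$ and using \eqref{four} gives the rate of the upper bound.
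\end{proof}

The first example shows that the words ``almost every'' cannot be dropped from the first part of the theorem.

\begin{example}
Let $\eta$ be Lebesgue measure on $C=(0,1)^n$, and let $f_i(\omega)=(-\pi\log\omega_i)^{-1/2}$. This is the logistic model of extreme value theory. The variable $\min_i(-\log\omega_i)/\beta_i^2$ is exponential with rate $|\beta|^2$, so $g(\beta)=|\beta|$ and the EVV of $\beta\in\ri\Delta$ has direction $\beta$. With uniform weights and the corner points as initial EVVs, \eqref{rates} holds for every $\alpha\in\ri\Delta$.

Now let $n=3$ and fix $\alpha$. Put $a_{-1}=\ee_1$ and $a_0=\ee_2$. Choose $a_1,a_2,\ldots$ so that the whole sequence alternates between the two sides of the line through $\ee_3$ and $\alpha$, and so that the third coordinates of $a_1,a_2,\ldots$ are positive and increase strictly to $\alpha_3/2$. If these points are close enough to the line, the triangle $\ee_3a_{m-2}a_{m-1}$ has $a_m$ and $\alpha$ in its interior and has area $O(2^{-(m+1)^2})$.

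Let the weights be uniform with probability $1/2$, and otherwise equal to $a_m$, $m\ge1$, with probability proportional to $2^{-m^2}$. Then $\alpha$ is regular. Given that the first accepted directions were $a_1,\ldots,a_{m-1}$, the next one is $a_m$ with a probability that is positive and equal to $1-O(4^{-m})$. So with positive probability exactly $a_1,a_2,\ldots$ are accepted. All vertices then stay away from $\alpha$, and by \eqref{error} the lower bound does not converge to $v^\alpha$.
\end{example}

\begin{example}\label{ex_dd}
The experiment in \cite{dd13} has $C=[0,1]$, equal claims, and densities $1$, $2\omega$ and $30\omega(1-\omega)^4$. We take the weights to be uniform. The reported run ends with the supporting EVVs
$$
(.5144,.5663,.3447),\quad(.4858,.5462,.4410),\quad(.4816,.3910,.6551).
$$
We check that the second part of Theorem \ref{teo_main} applies to its continuation.

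An EVV $u$ in the cone of these three vectors is positive and has $u_2+u_3\le\frac52u_1$. In the corresponding partition, agent 3 receives an interval $[a,b]$ with $a\le1/5$, and agent 2 receives $[c,1]$ with $c\ge b$. If $b=c$, then $u_1\le1/5$, while $u_2>1/2$ for $c\le0.7$ and $u_3>1/2$ for $c\ge0.7$. This is impossible, so $b<c$. Near the corresponding weight, which is positive, we therefore have
$$
g(\beta)=\beta_1+\int_0^1(\beta_2f_2-\beta_1)_+\,d\omega+\int_0^1(\beta_3f_3-\beta_1)_+\,d\omega .
$$
This function is smooth there, and its Hessian in $(\beta_2,\beta_3)$ is diagonal with positive entries. As in Lemma \ref{lem_geo}, the map $\beta\mapsto z$ is a local diffeomorphism at each of these weights. They form a compact set, so $\nu$ has a bounded density on the triangle of directions. Since the $f_i$ are positive almost everywhere, $v^\alpha\alpha$ is itself an EVV. It lies in the cone, and so $\alpha$ is regular.
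\end{example}

\section{Estimating the exponent}\label{sec_exp}

We have no closed form for $\kappa_n$ when $n\ge3$. The next result compares it with the exponent of the upper bound and determines its behaviour for many agents.

\begin{teo}\label{teo_exp}
The exponents $\kappa_n$ have the following properties.
\begin{enumerate}[(i)]
\item $\kappa_2=2$ and $2/3\le\kappa_3\le43/60$.
\item $\kappa_n<2/(n-1)$ for all $n\ge3$.
\item For all $n\ge2$,
$$
\frac1{h_n}\log\frac n{n-1}\le\kappa_n\le\frac{2(1+\log2n)}{nh_n^2}.
$$
\item As $n\to\infty$, we have $n\lambda_n=1+O(1/\log n)$, and hence
$$
2/\kappa_n=n\log n+O(n).
$$
\end{enumerate}
\end{teo}

\begin{proof}
Throughout, the pairs $(J_k,x^k)$ are independent and standard. We put $y^k=M_ky^0$, where $\osc y^0=1$, and $R_k=\osc y^k$.

\medskip
To prove $(i)$, note that for $n=2$ we have $\|M_k\|=\det M_k$, so $\lambda_2=h_2$. For $n=3$ we compute the conditional mean of $\log(R_k/R_{k+1})$. We may normalize $y^k$ to $(0,s,1)$ with $0\le s\le1$. Put $b=1-s$ and $\xi=x\cdot y^k=1-x_1-bx_2$. If $J=3$, the new oscillation is $\max(s,\xi)$. For $0<w<b$, the set $\{\xi\ge1-w\}$ is a triangle of relative area $w^2/b$, on which $x_3$ has mean $1-(w+w/b)/3$. The event $J=3$ thus contributes
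\begin{align*}
\psi(b)&=\int_0^b\Pb(J=3,\ \xi<1-w)\,\frac{dw}{1-w}
=\int_0^b\Bigl(\frac13-\frac{w^2}b+\frac{(1+b)w^3}{3b^2}\Bigr)\frac{dw}{1-w}\\
&=\frac b3-\frac{b^2}{12}+\frac23\sum_{m\ge3}\frac{b^m}{m(m+1)(m+2)} .
\end{align*}
By symmetry $J=1$ contributes $\psi(s)$, and $J=2$ contributes nothing. With $q=s(1-s)$ and $d_m=1-s^m-(1-s)^m$, the conditional mean is
$$
\frac5{18}+\frac q6-\frac23\sum_{m\ge3}\frac{d_m}{m(m+1)(m+2)} .
$$
Now $d_3=3q$, and $d_{m+1}-d_m=q(s^{m-1}+(1-s)^{m-1})\in[0,q]$. Hence $3q\le d_m\le mq$, and the series lies between $q/8$ and $q/4$. Since $q\le1/4$, the conditional mean lies in $[5/18,43/144]$.

By \eqref{onestep}, the increments of $\log R_k$ have bounded second moments. The strong law for martingales shows that almost surely all limit points of $-k^{-1}\log R_k$ lie in the same interval. Applying this to $y^0=\ee_1,\ee_2,\ee_3$ and using \eqref{norm}, we get $5/18\le\lambda_3\le43/144$. As $h_3=5/6$, this proves $(i)$.

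\medskip
To prove $(ii)$, we use Furstenberg's theorem \cite[Theorem 8.6]{f63}. It concerns i.i.d.\ matrices of determinant one whose norm has integrable logarithm. If the closed group generated by their support is noncompact and preserves no finite union of nonzero proper subspaces, then the norm of their product grows at a strictly positive exponential rate.

We apply it to the maps $x_J^{-1/(n-1)}T(J,x)$ of $\R^n/\R\one$. For $n\ge3$ they have the eigenvalue $x_J^{-1/(n-1)}>1$, so the group is noncompact. Moving $x$ to $\ee_J$ joins each of them to the identity, so the group is connected and it suffices to check irreducibility. We have $T(j,x)y-y=(x\cdot y-y_j)\ee_j$. An invariant subspace containing a nonconstant $y$ therefore contains every $\ee_j$. We conclude that $h_n/(n-1)-\lambda_n>0$.

\medskip
The lower bound in $(iii)$ follows from \eqref{second} and Jensen's inequality. For the upper bound, we compare the two coordinates that have gone longest without a change. Put $F(k)=-\E\log R_k$. Then $F\ge0$ and $\liminf F(k)/k\ge\lambda_n$.

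Extend the i.i.d.\ sequence $(J_m)$ to $m\le0$. Given $k$, let $\sigma$ be the least number such that $J_k,J_{k-1},\ldots,J_{k-\sigma+1}$ take $n-1$ different values. This is a coupon collector's time. Its law does not depend on $k$, and $\E\sigma=nh_n$.

Suppose that $\sigma\le k$, and put $m=k-\sigma+1$. Coordinate $J_m$ is not changed in steps $m+1,\ldots,k$, and some other coordinate $i$ is not changed in steps $m,\ldots,k$. Hence
$$
R_k\ge|x^m\cdot y^{m-1}-y_i^{m-1}| .
$$
Condition on all the indices $J$ and on $x^1,\ldots,x^{m-1}$. Then $x^m$ is distributed as a uniform point of an $n$-dimensional simplex with two of its coordinates merged. So $x^m\cdot y^{m-1}$ is a linear function of that point, with range of length $R_{m-1}$. Its density is at most $n/R_{m-1}$, because the simplex contains the two cones joining any level section to the extreme vertices. Consequently $R_k\le e^{-r}R_{m-1}$ has conditional probability at most $2ne^{-r}$, and $\log(R_{m-1}/R_k)$ has conditional mean at most $1+\log2n$.

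The event $\{\sigma=l\}$ is independent of $R_{k-l}$. Using \eqref{onestep} on $\{\sigma>k\}$, we obtain
$$
F(k)\le\sum_{l=1}^k\Pb(\sigma=l)F(k-l)+1+\log2n+h_nk\,\Pb(\sigma>k).
$$
Summing over $k\le K$ gives
$$
\sum_{l=0}^K\Pb(\sigma>l)F(K-l)\le K(1+\log2n)+o(K).
$$
Divide by $K$ and apply Fatou's lemma. The result is
\begin{equation}\label{lamup}
nh_n\lambda_n\le1+\log2n ,
\end{equation}
which is the upper bound in $(iii)$.

\medskip
To prove $(iv)$, note that \eqref{lamup} gives $n\lambda_n\le1+O(1/\log n)$. In the other direction, \eqref{second} loses a factor $2$, because second moments are dominated by rare coordinates that stay unchanged for a very long time. We use a fractional moment instead and put
$$
m_r=\E\,\Phi(y^{nr})^{1/4}.
$$

Fix $r$. For $1\le a\le r$, let $I_a$ be the set of coordinates whose last change up to step $nr$ took place at a step in $(n(r-a),n(r-a+1)]$. Let $I_\infty$ be the set of coordinates never changed. Let $Y_a$ be the part of the sum $\Phi(y^{nr})$ that comes from $I_a$. Since $Y_\infty\le n$ and $\Pb(I_\infty\ne\emptyset)\le ne^{-r}$, we have $\E Y_\infty^{1/4}\le n^2e^{-r}$.

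For finite $a$, put $b_a=ne^{1-a}$, and let $\mathcal F$ be the $\sigma$-algebra generated by the first $n(r-a)$ steps. A coordinate in $I_a$ is changed at one of $n$ steps and then survives at least $n(a-1)$ further steps. Hence $\Pb(I_a\ne\emptyset\mid\mathcal F)\le\min(1,b_a)$. Apply the three statements of Lemma \ref{lem_mom} before, at and after the step of the change, respectively. This gives
$$
\E[Y_a\mid\mathcal F]\le n\cdot2\epsilon\,(1-1/n)^{n(a-1)}\Phi(y^{n(r-a)})\le2n^{-2}b_a\Phi(y^{n(r-a)}).
$$
By H\"older's inequality,
\begin{align*}
\E[Y_a^{1/4}\mid\mathcal F]&\le\E[Y_a\mid\mathcal F]^{1/4}\,\Pb(I_a\ne\emptyset\mid\mathcal F)^{3/4}\\
&\le2n^{-1/2}\min(b_a^{1/4},b_a)\,\Phi(y^{n(r-a)})^{1/4}.
\end{align*}
The fourth root is subadditive, so
\begin{equation}\label{renewal}
m_r\le n^2e^{-r}+2n^{-1/2}\sum_{a=1}^r\min(b_a^{1/4},b_a)\,m_{r-a}.
\end{equation}
For $\zeta\in[3/8,1/2]$ we have $e^{\zeta a}=(en/b_a)^\zeta$, and therefore
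$$
\sum_{a\ge1}\min(b_a^{1/4},b_a)e^{\zeta a}\le(en)^\zeta\Bigl(\sum_{b_a\ge1}b_a^{-1/8}+\sum_{b_a<1}b_a^{1/2}\Bigr)\le c_0n^\zeta ,
$$
where $c_0\ge1$ is an absolute constant. For large $n$ we may take $\zeta=\frac12-\log(4c_0)/\log n$, so that $2n^{-1/2}c_0n^\zeta=\frac12$. Induction in \eqref{renewal} then yields $m_r\le2n^2e^{-\zeta r}$.

By \eqref{norm}, $\E\|M_{nr}\|^{1/2}=O(e^{-\zeta r})$ as $r\to\infty$. Jensen's inequality and \eqref{lambda} give $n\lambda_n\ge2\zeta=1-O(1/\log n)$. The last statement follows from $h_n=\log n+O(1)$.
\end{proof}

\begin{excont}
If the run is continued, then almost surely $k(t)\sim\frac65\log t$, the upper bound has error $t^{-1+o(1)}$, and the lower bound has error $t^{-\kappa_3+o(1)}$. At $t=1000$ we have $\frac65\log t\approx8.3$ and $0.007\le t^{-\kappa_3}\le0.01$. The figures in \cite{dd13} show $9$ replacements, and errors of about $0.002$ above and $0.0085$ below. This comparison is only illustrative, since \eqref{rates} does not control constant factors.
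\end{excont}

\section{Improving the rate}

In the setting of Theorem \ref{teo_main}, the simplex held after $t$ draws has volume $t^{-1+o(1)}$. This is also the order of the volume of the largest ball around $\alpha$ that contains no drawn direction. For $n\ge3$ the loss arises because the simplex flattens, while \eqref{test} rejects every direction outside it, however close to $\alpha$.

This suggests admitting candidates from regions that do not shrink. For $i\in N$ let
$$
\Gamma_i=\{z\in\Delta: z_l<\alpha_l\text{ for all }l\ne i\}.
$$
The {\em sector test} starts from the corner points. It replaces $u^i$ by $u^*$ when $z^*\in\Gamma_i$ and $z_i^*<z_i^i$.

\begin{teo}\label{teo_imp}
The $n$ EVVs kept by the sector test are always supporting. For every regular $\alpha$, their lower bound \eqref{bounds} almost surely has error $t^{-2/(n-1)+o(1)}$. The same rate holds for the largest lower bound $\min_iu_i/\alpha_i$ over all convex combinations $u$ of the corner points and the $t$ drawn EVVs.
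\end{teo}

\begin{proof}
At all times $z^i\in\Gamma_i$. The matrix with rows $\alpha-z^i$ has zero row sums and positive entries off the diagonal, so it is the generator of an irreducible Markov chain. Its left kernel is spanned by a positive probability vector $p$, and thus $\alpha=\sum_ip_iz^i$. If $\sum_iw_iz^i=0$, then $\sum_iw_i=0$ and $w$ lies in that kernel, so $w=0$. Hence the EVVs are supporting.

On $\Gamma_i$ we have $|z-\alpha|\le2(z_i-\alpha_i)$. By Lemma \ref{lem_geo}, $\nu\{z\in\Gamma_i:z_i-\alpha_i\le r\}\asymp r^{n-1}$ as $r\to0$. By \eqref{nearest} and \eqref{error}, the error is at most $t^{-2/(n-1)+o(1)}$.

Conversely, let $u$ be any of the convex combinations in the statement, and put $r=\min_iu_i/\alpha_i$. The corner points are EVVs of the weights $\ee_i\ne\beta^*$. So \eqref{four} gives, for some constant $c>0$,
$$
(v^\alpha-r)\,\beta^*\cdot\alpha\ge g(\beta^*)-\beta^*\cdot u\ge c\min_{s\le t}|\beta^s-\beta^*|^2 .
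$$
By \eqref{nearest}, the right-hand side is $t^{-2/(n-1)+o(1)}$. The bound of the sector test comes from one such combination, so both statements follow.
\end{proof}

\begin{rem}
Start both procedures from the corner points, with a claim for which Theorem \ref{teo_main} gives \eqref{rates}. As $\delta\to0$, an error $\delta$ in the lower bound takes $\delta^{-(n-1)/2+o(1)}$ draws with the sector test. With the test \eqref{test} it takes $\delta^{-1/\kappa_n+o(1)}$ draws, where $1/\kappa_n=\frac12n\log n+O(n)$.
\end{rem}

\section*{Appendix}

The second part of Theorem \ref{teo_main} needs the fact that a fixed claim does not drift to the boundary of the current simplex.

\begin{lem}\label{lem_rec}
Let $p^0\in\ri\Delta$, and let $p^k$ evolve by \eqref{update}. Suppose that, given the past, $x^{k+1}$ has density at most $\Lambda$ with respect to the uniform law on $\Delta$. Then there is $L=L(n,\Lambda)$ such that almost surely $\min_ip_i^k\ge1/L$ for infinitely many $k$.
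\end{lem}

\begin{proof}
Consider one step from $p$ to $p'$, with the coordinates labelled so that $p_1\le\cdots\le p_n$. All constants depend only on $n$ and $\Lambda$. Write $p(I)=\sum_{i\in I}p_i$, and put
$$
s_l(p)=\min_{|I|=l}p(I),\qquad a_l=\frac{p_1}{p_l},\qquad Z=\max_{i\in N}\log\frac{p_i}{p_i'}\ge0 .
$$

For $i\ne J$ we have $p_i'/p_i=1-(x_i/x_J)(p_J/p_i)$. So, for $r\ge1$, the event $Z>r$ forces one of the variables $\log(x_i/x_j)$, $i\ne j$, into a prescribed interval of length $O(e^{-r})$. Under the uniform law these variables have the logistic density, which is bounded. Hence $\E Z^2=O(1)$.

Fix $l<n$ and suppose that $\theta\le p_{l+1}/3$. Note that $\theta\ge p_J\ge p_1$. Let $|I|=l$. If $J\in I$, then
$$
p'(I)=p(I)+\theta(1-x(I))\ge s_l(p)+p_1\min_ix_i .
$$
If $J\notin I$, then $p(I)\ge s_{l+1}(p)-p_J$, and so
$$
p'(I)\ge p(I)-\theta\ge s_l(p)+p_{l+1}-2\theta\ge s_l(p)+p_1 .
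$$
Whatever the value of $\theta$, we have $s_l(p')\ge e^{-Z}s_l(p)$. Since $p_1\le s_l(p)\le np_l$, it follows that
$$
\log\frac{s_l(p')}{s_l(p)}\ge\frac{a_l}{2n}\min_ix_i-(1+Z)\,1_{\{\theta>p_{l+1}/3\}} .
$$
The event $\theta>p_{l+1}/3$ implies $x_1<3a_{l+1}$, so it has probability $O(a_{l+1})$. The bound on the density also keeps $\E\min_ix_i$ away from zero. By the Cauchy--Schwarz inequality, there are constants $c,c'>0$ with
$$
\E\log\frac{s_l(p')}{s_l(p)}\ge c\,a_l-c'\sqrt{a_{l+1}} .
$$

Define $w_1,\ldots,w_n>0$ by $cw_1=n+1$ and $cw_{l+1}=(c'w_l)^2$, and put
$$
V(p)=-\sum_{l<n}w_l\log s_l(p)\ge0 .
$$
We have $c'w_l\sqrt{a_{l+1}}\le1+cw_{l+1}a_{l+1}$, as well as $a_1=1$ and $a_n\le np_1$. Therefore
$$
V(p)-\E V(p')\ge\sum_{l<n}(cw_la_l-1-cw_{l+1}a_{l+1})\ge2-cnw_np_1 .
$$
This is at least $1$ when $p_1<1/L$, where $L=cnw_n$. By optional stopping, the expected number of steps from $p^k$ to the set $\{\min_ip_i\ge1/L\}$, given the past, is at most $V(p^k)<\infty$. This holds for every $k$, which proves the lemma.
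\end{proof}

\end{document}
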